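# Efficient Linearized Rank Estimation under the Linearity Condition

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The linearized maximum rank correlation estimator of Shen et al. (2023), computed with the sample covariance matrix, is asymptotically normal in a monotone single index model whose predictors have four moments and satisfy the linearity of expectation condition. Under the same assumptions, we construct a closed-form rank estimator whose asymptotic covariance is never larger, and whose directional variance can be smaller by an arbitrarily large factor. This requires no densities and no smoothness. At distributions with finite weighted Fisher information for shifts of the index, we prove a matching local asymptotic minimax bound. When the conditional covariance of the remaining predictors is also nonsingular, the information equals the classical semiparametric information plus a term contributed by the linearity condition itself. This term vanishes for elliptical predictors but not in general, so the estimator can beat those that are efficient when linearity is not assumed. The results extend to independent censoring. For normal predictors and their bounded scale mixtures, the same variance is attained for contrasts that vanish at the true coefficient, whenever the dimension is $o(n)$.

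*Some key words*: Closed-form solution; Linearity condition; Local asymptotic minimax bound; Rank estimation; Single index model.

## 1. INTRODUCTION

Consider a response $Y$ and a $p$-vector of predictors $X$, with mean $\mu$ and covariance matrix $\Sigma$, that follow the single index model
$$
Y=f(X^{\mathrm T}\beta_0,\epsilon),\qquad \beta_0^{\mathrm T}\Sigma\beta_0=1. \tag{1}
$$
The link $f$ and the law of the error $\epsilon$ are unknown. For monotone links, Han (1987) and Cavanagh & Sherman (1998) estimated $\beta_0$ by maximizing discontinuous rank criteria. Simpler estimators exist under the linearity condition, which says that $E(X\mid X^{\mathrm T}\beta_0)$ is affine (Li & Duan, 1989; Li, 1991). Under this condition, Shen et al. (2023) introduced the linearized maximum rank correlation estimator, which has a closed form and uses only the ranks of the responses. Their Theorem 4(ii) establishes its asymptotic normality with $\Sigma$ unknown. It does not say whether the limiting covariance can be reduced.

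Efficiency theory is available when linearity is not assumed. Klein & Spady (1993), for binary responses, and Delecroix et al. (2003) and Ma & Zhu (2013a), for general responses, attained the information bound of that model by kernel smoothing under smoothness conditions. See Xu et al. (2026) for recent work on efficiency in single index models. Ma & Zhu (2013b) found that using linearity in particular inverse regression estimators can lose efficiency. To our knowledge, the bound for the model in which linearity is assumed has not been determined.

In this paper we find that bound and attain it by a closed-form correction of the linearized estimator. Theorem 1 gives the limiting distribution of the new estimator under the assumptions of Shen et al. (2023), with a covariance no larger than theirs. Theorem 2 shows that the estimator is regular. Under a finite information condition, Theorem 3 shows that no estimator does better. Theorem 4 shows that the information can strictly exceed the classical information attained in the papers above. Theorems 5 and 6 treat censored data and, for bounded normal scale mixtures, growing dimension.

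Several of our tools are established ones. Approaching efficiency through a growing set of moment conditions is due to Chamberlain (1987), Newey (1988) and Donald et al. (2003). A regularized weight matrix was used by Carrasco & Florens (2000). Our variational definition of the bound follows the definition of Fisher information in Huber (1964). When the index is independent of the remaining predictors, the additional information reduces to a quantity familiar from independent component analysis (Amari & Cardoso, 1997; Hyvärinen, 1997).

## 2. METHODOLOGIES AND MAIN RESULTS

### 2.1. *The estimator and its closed form*

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, with $p\ge2$. Write $\mathbb P_n$ for the sample average and $\|\cdot\|$ for the Euclidean and operator norms. Put $q=p-1$, choose a $p\times q$ matrix $Q$ with $(\beta_0,Q)^{\mathrm T}\Sigma(\beta_0,Q)=I_p$, and set
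$$
T=\beta_0^{\mathrm T}(X-\mu),\qquad W=Q^{\mathrm T}(X-\mu),\qquad V(T)=E(WW^{\mathrm T}\mid T).
$$
The linearity condition is equivalent to $E(W\mid T)=0$. If $\epsilon$ is independent of $X$, it gives
$$
E(W\mid Y,T)=0. \tag{2}
$$

For an independent copy $Y'$ of $Y$, let $G=E\{\operatorname{sign}(Y-Y')\mid Y\}$ and $c=E(GT)$. The sample version of $G$ is the centred rank $\hat G_i=n^{-1}\sum_j\operatorname{sign}(Y_i-Y_j)$. With $\hat\Sigma$ the sample covariance matrix, the estimator of Shen et al. (2023) is
$$
\hat\beta=\frac{\hat\Sigma^{-1}U_n}{(U_n^{\mathrm T}\hat\Sigma^{-1}U_n)^{1/2}},\qquad U_n=\frac1{n-1}\sum_{i=1}^n\hat G_iX_i .
$$

This estimator uses (2) only through the functions $1$, $G$ and $T$. To use more of it, let $\phi(u,t)$ be the vector of the $N=(K+1)(K+2)/2$ functions
$$
u^j(\tanh t)^k/(j!\,k!)^{1/2}\qquad (j,k\ge 0,\ j+k\le K).
$$
On $[-1,1]\times\mathbb R$, the norms of $\phi$ and of its derivatives of order at most two are bounded uniformly in $K$.

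Choose $\hat Q$ with $(\hat\beta,\hat Q)^{\mathrm T}\hat\Sigma(\hat\beta,\hat Q)=I_p$. Put $\hat T_i=\hat\beta^{\mathrm T}(X_i-\bar X)$ and $\hat W_i=\hat Q^{\mathrm T}(X_i-\bar X)$. Let $\hat\phi_i$ and $\partial_t\hat\phi_i$ be the values of $\phi$ and $\partial_t\phi$ at $(\hat G_i,\hat T_i)$, and define
$$
\hat m=\mathbb P_n(\hat\phi\otimes\hat W),\qquad
\hat S=\mathbb P_n(\hat\phi\hat\phi^{\mathrm T}\otimes\hat W\hat W^{\mathrm T}),
$$
$$
\hat\Gamma=\mathbb P_n\big(\partial_t\hat\phi\otimes\hat W\hat W^{\mathrm T},\ \ \hat\phi\otimes I_q,\ \ \hat T\hat\phi\otimes I_q\big).
$$
The three blocks of $\hat\Gamma$ correspond to the direction of the index and to the intercept and slope of $E(W\mid T)$. For $\lambda>0$, let $\hat M=\hat S+\lambda I$ and $J=(I_q,0,0)$. The proposed estimator and its directional covariance estimator are
$$
\tilde\beta=\hat\beta-\hat QJ(\hat\Gamma^{\mathrm T}\hat M^{-1}\hat\Gamma)^{-1}\hat\Gamma^{\mathrm T}\hat M^{-1}\hat m,\qquad
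\hat\Omega=J(\hat\Gamma^{\mathrm T}\hat M^{-1}\hat\Gamma)^{-1}J^{\mathrm T}. \tag{3}
$$
If (3) is undefined, we set $\tilde\beta=0$.

*Remark 1.* The estimator is affine equivariant in $X$ and does not depend on the choice of $\hat Q$. It uses the responses only through their ranks and needs no iteration or sample splitting. Unlike $\hat\beta$, it has two tuning parameters, $K$ and $\lambda$, but their admissible rates do not depend on the unknown distribution.

### 2.2. *Asymptotic properties*

Until Section 4, $p$ is fixed. The following conditions are implied by those of Theorem 4(ii) in Shen et al. (2023).

(M) The link $f$ is nondecreasing in its first argument, $\epsilon$ is independent of $X$, and $Y$ is not independent of $X$.

(C1) $E(W\mid T)=0$.

(C2) The matrix $\Sigma$ is positive definite and $E\|X\|^4<\infty$.

Since $\Sigma^{-1}=\beta_0\beta_0^{\mathrm T}+QQ^{\mathrm T}$, the influence function in their theorem simplifies to $Q\chi_1-\beta_0(T^2-1)/2$, where $\chi_1=W(G-cT)/c$. The limiting covariance of $\hat\beta$ is therefore
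$$
B=Q\Omega_1Q^{\mathrm T}+\gamma\beta_0\beta_0^{\mathrm T},\qquad \Omega_1=E(\chi_1\chi_1^{\mathrm T}),\qquad \gamma=\operatorname{var}(T^2)/4 .
$$
The first term of $B$ concerns the direction of $\beta_0$. The second comes from the normalization in (1).

DEFINITION 1. *An instrument is a measurable function $\psi(y,t)\in\mathbb R^q$, continuously differentiable in $t$, such that $\psi$ and $\partial_t\psi$ are bounded. Evaluating at $(Y,T)$, put*
$$
L(\psi)=\big(E(WW^{\mathrm T}\partial_t\psi),\ E\psi,\ E(T\psi)\big).
$$
*The matrix $\Omega_*$ is defined by*
$$
a^{\mathrm T}\Omega_*a=\inf\{E(W^{\mathrm T}\psi)^2: L(\psi)=(a,0,0)\},\qquad a\in\mathbb R^q. \tag{4}
$$

Lemma S2 shows that (4) defines a finite quadratic form. It also gives a random vector $\chi$, with $E(\chi\mid Y,T)=0$ and covariance $\Omega_*$, such that $-W^{\mathrm T}\psi\to a^{\mathrm T}\chi$ in $L^2$ along every minimizing sequence. Put
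$$
\zeta=Q\chi-\beta_0(T^2-1)/2,\qquad B_*=E(\zeta\zeta^{\mathrm T})=Q\Omega_*Q^{\mathrm T}+\gamma\beta_0\beta_0^{\mathrm T}.
$$

THEOREM 1. *(Asymptotic normality) Suppose that model (1) and Conditions (M), (C1) and (C2) hold. Let $K\to\infty$, $\lambda\to0$ and $n\lambda^3\to\infty$. Then:*

*(i) $\tilde\beta-\beta_0=\mathbb P_n\zeta+o_p(n^{-1/2})$, so that $n^{1/2}(\tilde\beta-\beta_0)\to N(0,B_*)$ in distribution;*

*(ii) $B-B_*=Q\operatorname{cov}(\chi_1-\chi)Q^{\mathrm T}$, which is positive semidefinite;*

*(iii) $\hat Q\hat\Omega\hat Q^{\mathrm T}+\hat\beta\hat\beta^{\mathrm T}\,\mathbb P_n(\hat T^2-1)^2/4\to B_*$ in probability.*

The link may be discontinuous, and $X$ and $Y$ may be discrete. The matrix $\Omega_*$ may be zero, in which case the direction is estimated with error $o_p(n^{-1/2})$.

The gain in Theorem 1 is not a superefficiency effect. Let $P$ be the law of $(Y,X)$. By a *path* we mean a family $P_\eta$, for $\eta$ near zero and with $P_0=P$, that has three properties: each member satisfies (1), (M), (C1) and (C2); $\sup_\eta E_\eta\|X\|^4<\infty$; and the family is differentiable in quadratic mean at zero. The link, the error law, the predictor law and the coefficient $\beta_\eta$ may all vary with $\eta$.

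THEOREM 2. *(Regularity) Under the conditions of Theorem 1, every path with score $s$ satisfies $\beta_\eta=\beta_0+\eta E(\zeta s)+o(\eta)$. For every real $\tau$, with $\eta=\tau n^{-1/2}$, we have $n^{1/2}(\tilde\beta-\beta_\eta)\to N(0,B_*)$ in distribution under $P_\eta$.*

*Remark 2.* With $\Sigma$ known, the estimator of Shen et al. (2023) has covariance $Q\Omega_2Q^{\mathrm T}$, where $\Omega_2=E(G^2WW^{\mathrm T})/c^2$. Their Remark 6 reports that estimating $\Sigma$ tends to lower the variance, and leaves a general proof open. We have
$$
\Omega_2-\Omega_1=c^{-2}E\{(2cGT-c^2T^2)V(T)\}.
$$
If $V(T)=I_q$, this difference is $I_q$, which proves their observation for contrasts with $a^{\mathrm T}\beta_0=0$. The observation is false in general. Let $Y=T$ and let $X$ be multivariate $t$ with $\nu$ degrees of freedom. As $\nu\downarrow4$, $E\{T^2V(T)\}=(\nu-2)(\nu-4)^{-1}I_q$ diverges, while $E\{GTV(T)\}$ and $1/c$ stay bounded. Our optimality results concern unknown $\Sigma$.

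### 2.3. *The efficiency bound*

For the lower bound we assume that shifts of the index carry finite information.

(F) The pair $(T,W)$ has a density $p_0(t,w)$ with respect to the product of Lebesgue measure in $t$ and a $\sigma$-finite measure in $w$. Given $T=t$, the response has a density $p_1(y\mid t)$ with respect to a $\sigma$-finite measure. Both densities are locally absolutely continuous in $t$. The scores $\rho_0=\partial_t\log p_0$ and $\ell=\partial_t\log p_1$ satisfy $E\{(1+\|W\|^2)(\rho_0^2+\ell^2)\}<\infty$.

THEOREM 3. *(Lower bound) Suppose that model (1) and Conditions (M), (C1), (C2) and (F) hold. For each nonzero $a\in\mathbb R^p$ there is a path with score $a^{\mathrm T}\zeta$. Along it, for every sequence of estimators $\hat\theta_n$ and every nondecreasing $l:[0,\infty)\to[0,\infty)$,*
$$
\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|\eta|\le bn^{-1/2}}E_\eta\, l\big(n^{1/2}|\hat\theta_n-a^{\mathrm T}\beta_\eta|\big)\ \ge\ E\,l(|Z|),\qquad Z\sim N(0,a^{\mathrm T}B_*a).
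$$

Thus $\tilde\beta$ is efficient wherever (F) holds. The next result makes the bound explicit. Let $D(T)=E(\rho_0WW^{\mathrm T}\mid T)$.

THEOREM 4. *(Information in the linearity condition) Under the conditions of Theorem 3, suppose that $V(T)$ is almost surely nonsingular. Then*
$$
\Omega_*^{-1}=\mathcal I_Y+\mathcal I_X,\qquad \mathcal I_Y=E\{\ell^2V(T)\},
$$
*where, for $h\in\mathbb R^q$,*
$$
h^{\mathrm T}\mathcal I_Xh=\min_{b_0,b_1\in\mathbb R^q}E\big\|V(T)^{-1/2}\{D(T)h-b_0-b_1T\}\big\|^2 .
$$
*The matrix $\mathcal I_X$ is zero if and only if $D(T)=-TI_q$, which holds for elliptical $X$. If $V(T)=I_q$, then $\mathcal I_X=(i_T-1)I_q$, where $i_T$ is the Fisher information for location of $T$. In that case $\mathcal I_X$ is positive definite unless $T$ is normal.*

*Remark 3.* When (C1) is not assumed, the efficient score for the direction is $\ell\{W-E(W\mid T)\}$ (Ma & Zhu, 2013a). At a distribution satisfying (C1), its covariance is $\mathcal I_Y$. So $\tilde\beta$ matches the classical efficient estimators when $\mathcal I_X=0$ and improves on them otherwise. The improvement rests on (C1). Like $\hat\beta$, the estimator $\tilde\beta$ can be inconsistent if (C1) fails.

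## 3. EXTENSION TO CENSORED DATA

Suppose that we observe $X$ and $O=(v,d)$, where $v=\min(Y,C)$ and $d=I(Y<C)$ for a censoring variable $C$. For an independent copy $(v',d')$ of $O$, let
$$
G^c=\operatorname{pr}(d'=1,\ v'<v\mid O)-d\operatorname{pr}(v'>v\mid O).
$$
We replace (M) by the following condition.

(A) The pair $(\epsilon,C)$ is independent of $X$, and $E(G^cT)>0$.

In (3), take $\hat\beta$ to be the linearized partial rank estimator of Shen et al. (2023), in which $U_n$ is replaced by $\sum_{i\ne j}d_iI(v_i<v_j)(X_j-X_i)/\{n(n-1)\}$. Let $\hat G_i$ be the centred rank of $v_i$, and replace $\phi$ by $(\phi^{\mathrm T},d\phi^{\mathrm T})^{\mathrm T}$.

THEOREM 5. *With these changes, Theorems 1–4 hold with (A) in place of (M), with $O$ in place of $Y$, and with $\chi_1=W\{G^c/E(G^cT)-T\}$.*

For this $\chi_1$, the matrix $B$ is the covariance in Theorem 8(ii) of Shen et al. (2023), so that result is improved in the same way.

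## 4. EXTENSION TO HIGH DIMENSIONS

For normal predictors with $p$ proportional to $n$, Bellec (2022) and Sawaya et al. (2024) obtained limit laws for index estimators. Eftekhari et al. (2021) treated sparse indices under elliptical designs. We now show that, for uncensored data, $\tilde\beta$ keeps the variance (4) throughout the range $p=o(n)$, without sparsity or smoothness, under the following design.

(H) $X=\mu+\Sigma^{1/2}RZ$, where $\Sigma$ is positive definite, $Z\sim N(0,I_p)$, and $R$ is positive, bounded and independent of $Z$, with $E(R^2)=1$. The laws of $R$ and $\epsilon$, and the function expressing $Y$ in terms of $(T,\epsilon)$, do not depend on $n$.

Under (H), $\Omega_*=\sigma_*^2I_q$, where $\sigma_*^2$ does not depend on $p$.

THEOREM 6. *Suppose that model (1) and Conditions (M) and (H) hold, with $p\to\infty$ and $p/n\to0$. Let $K\to\infty$ with $N^2\le n/p$, and let $\lambda\to0$ with $\lambda^6n/p\to\infty$. Then $(n/p)\|Q^{\mathrm T}\Sigma\tilde\beta\|^2\to\sigma_*^2$ in probability. For every deterministic sequence $a\ne0$ with $a^{\mathrm T}\beta_0=0$,*
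$$
\frac{n^{1/2}a^{\mathrm T}\tilde\beta}{(a^{\mathrm T}\Sigma^{-1}a)^{1/2}}\to N(0,\sigma_*^2)\ \text{ in distribution},\qquad
\frac{a^{\mathrm T}\hat Q\hat\Omega\hat Q^{\mathrm T}a}{a^{\mathrm T}\Sigma^{-1}a}\to\sigma_*^2\ \text{ in probability}.
$$

When $\sigma_*>0$, this gives tests for a zero coefficient and, by inversion, confidence sets for ratios of coefficients. We make no claim here about contrasts with $a^{\mathrm T}\beta_0\ne0$.

## 5. EXAMPLES

The following comparisons are exact asymptotic calculations. Finite-sample performance is not studied here.

*Example 1.* Let $X$ be normal, and let $Y$ be a strictly increasing function of $rT+(1-r^2)^{1/2}\epsilon$, with $\epsilon\sim N(0,1)$ and $0<r<1$. Then $E(G^2)=1/3$ and $c=r\pi^{-1/2}$, so
$$
\Omega_1=\frac{\pi-3r^2}{3r^2}I_q,\qquad \Omega_*=\frac{1-r^2}{r^2}I_q .
$$
The variance ratio is $1.47$ at $r^2=0.9$ and $5.72$ at $r^2=0.99$. It diverges as $r\to1$.

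*Example 2.* Let $T$ be Laplace with variance one and independent of $W$. Let $Y=rT+\epsilon$, with $r>0$ and $\epsilon\sim N(0,1)$. Then $\mathcal I_Y=r^2I_q$ and $i_T=2$. The classical efficient variance is $r^{-2}$, whereas that of $\tilde\beta$ is $(1+r^2)^{-1}$. Their ratio diverges as $r\to0$.

*Example 3.* Let $Y=rT+\epsilon$, with $r>0$ and any $X$ satisfying (C1) and (C2). In (4), use constant vector multiples of $g(y-rt)-Eg(\epsilon)$, where $g$ is continuously differentiable with compact support. This gives
$$
a^{\mathrm T}\Omega_*a\le \frac{\|a\|^2\,E\{g(\epsilon)^2\}}{r^2\{Eg'(\epsilon)\}^2}.
$$
By Huber (1964), the infimum over $g$ is zero unless $\epsilon$ has an absolutely continuous density with finite Fisher information. Hence $\Omega_*=0$ for Poisson and $\chi^2(1)$ errors, the two error laws in the main simulations of model M1 in Shen et al. (2023). In that model $\tilde\beta$ estimates the direction with error $o_p(n^{-1/2})$, while the error of $\hat\beta$ has exact order $n^{-1/2}$.

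## SUPPLEMENTARY MATERIAL: PROOFS

By equivariance we take $\mu=0$ and $(\beta_0,Q)=I_p$, so that $X=(T,W^{\mathrm T})^{\mathrm T}$. Write $\phi=\phi(G,T)$ and
$$
m=\mathbb P_n(\phi\otimes W),\qquad S=E(\phi\phi^{\mathrm T}\otimes WW^{\mathrm T}),\qquad
\Gamma=E(\partial_t\phi\otimes WW^{\mathrm T},\ \phi\otimes I_q,\ T\phi\otimes I_q).
$$
Call $\psi=\sum_k\phi_k\alpha_k$, with $\alpha_k\in\mathbb R^q$, a *polynomial instrument*. If $\alpha$ stacks the $\alpha_k$, then $W^{\mathrm T}\psi=\alpha^{\mathrm T}(\phi\otimes W)$ and $L(\psi)=\Gamma^{\mathrm T}\alpha$.

### S1. *Two lemmas*

LEMMA S1. *Under (M), (C1) and (C2), $Y$ is almost surely a function of $G$, $c>0$ and $E(U_n)=c\Sigma\beta_0$. The smallest singular value of $\Gamma$ is bounded away from zero over $K\ge1$.*

*Proof.* If $F_Y$ is the distribution function of $Y$, then $G=G(Y)$ with $G(y)=F_Y(y)+F_Y(y-)-1$. Hence $Y=F_Y^{-1}\{(G+1)/2\}$ almost surely. For an independent copy $T'$ of $T$,
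$$
2c=E\big((T-T')[G\{f(T,\epsilon)\}-G\{f(T',\epsilon)\}]\big),
$$
and the integrand is nonnegative. If $c=0$, then $G=G\{f(T',\epsilon)\}$ almost surely. Then $G$, and so $Y$, is independent of $X$, contrary to (M). Next, $E(U_n)=E(GX)=c\Sigma\beta_0$ by (2).

Apply $\Gamma$ to a vector $(h,b_0,b_1)$ and suppose that the result is zero. The rows for $1$, $u$ and $\tanh t$ give in turn $b_0=0$, $cb_1=0$ and $E(WW^{\mathrm T}\operatorname{sech}^2T)h=0$. So $\Gamma$ is invertible for $K=1$. Adding rows cannot decrease the smallest singular value. ∎

Let $\mathcal K_a$ be the $L^2$ closure of $\{-W^{\mathrm T}\psi:L(\psi)=(a,0,0)\}$.

LEMMA S2. *Under the same conditions, polynomial instruments suffice to generate $\mathcal K_a$, and $a^{\mathrm T}\chi_1\in\mathcal K_a$. There is a vector $\chi$ with $E(\chi\mid Y,T)=0$ such that $a^{\mathrm T}\chi\in\mathcal K_a$ and*
$$
E(Z^2)=E(a^{\mathrm T}\chi)^2+E(Z-a^{\mathrm T}\chi)^2\qquad (Z\in\mathcal K_a). \tag{S1}
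$$

*Proof.* By Lemma S1, $L$ maps the polynomial instruments of degree at most one onto $\mathbb R^{3q}$. So $\mathcal K_a$ is nonempty. Moreover, if $L(\psi_j)\to(a,0,0)$, we can make $L(\psi_j)=(a,0,0)$ exactly by adding such instruments with coefficients tending to zero. It therefore suffices to satisfy the constraint in the limit.

Given an instrument $\psi$, first multiply it by smooth cutoffs of $t/j$. The resulting functions and their $t$-derivatives converge boundedly and pointwise. An instrument vanishing for large $|t|$ is a continuously differentiable function of $\tanh t\in[-1,1]$, with derivative bounded uniformly in $y$. Its Bernstein polynomials in $\tanh t$ and their derivatives again converge boundedly and pointwise. Their coefficients are bounded functions of $G$, which are limits of polynomials in $G$ in $L^2\{(1+\|X\|^2)\,dP\}$. At each stage $W^{\mathrm T}\psi$ converges in $L^2$ and $L(\psi)$ converges. This proves the first claim.

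For $\psi_j=-a\{G-cj\tanh(T/j)\}/c$, dominated convergence gives $L(\psi_j)\to(a,0,0)$ and $-W^{\mathrm T}\psi_j\to a^{\mathrm T}\chi_1$ in $L^2$. Hence $\mathcal K_a=a^{\mathrm T}\chi_1+\mathcal K_0$, where $\mathcal K_0$ is a closed subspace. Let $\chi$ be the componentwise projection of $\chi_1$ onto the orthogonal complement of $\mathcal K_0$. Then (S1) is Pythagoras' identity. The conditional mean of $\chi$ is zero by (2). ∎

### S2. *An expansion of the estimator*

Put $r=(p/n)^{1/2}$. In the setting of Theorem 1 let $\delta=r$, and in that of Theorem 6 let $\delta=r^{1/2}$. In both, $r\le\delta=o(\lambda^{3/2})$. Define
$$
M=S+\lambda I,\qquad H=(\Gamma^{\mathrm T}M^{-1}\Gamma)^{-1/2},\qquad A=JH^2\Gamma^{\mathrm T}M^{-1}.
$$
Under (H) we have $S=S_1\otimes I_q$ and $\Gamma=\Gamma_1\otimes I_q$, where $S_1$ and $\Gamma_1$ are the matrices for $p=2$. Since $\|S\|=O(1)$, Lemma S1 gives $\|H\|=O(1)$ in both settings.

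LEMMA S3. *In either setting, $Q^{\mathrm T}\tilde\beta=-Am+o_p(r)$, $\beta_0^{\mathrm T}(\tilde\beta-\hat\beta)=O_p(r^2)$ and $\|\hat\Omega-JH^2J^{\mathrm T}\|=o_p(1)$.*

*Proof.* Let $x=(1,X^{\mathrm T})^{\mathrm T}$. We proceed in four steps.

*Step 1: the initial estimator.* We have
$$
\max_i|\hat G_i-G_i|=O_p(n^{-1/2}),\qquad E\{(\hat G_i-G_i)^2\mid X_i,Y_i\}\le 2/n .
$$
Also, $\|\mathbb P_nxx^{\mathrm T}-I\|=O_p(r)$, and the sample averages of $\phi\phi^{\mathrm T}\otimes WW^{\mathrm T}$ and $\partial_t\phi\otimes WW^{\mathrm T}$ are within $O_p(\delta)$ of their expectations in operator norm. For fixed $p$ these bounds follow from Chebyshev's inequality in the Frobenius norm.

Under (H), we use the following fact (Vershynin, 2012, Remark 5.40). For $k$ independent copies of a uniformly sub-Gaussian vector in $\mathbb R^d$, the sample second-moment matrix has operator norm error at most a constant times $\max(\varepsilon,\varepsilon^2)$, where $\varepsilon=(d^{1/2}+z)/k^{1/2}$, with probability at least $1-2e^{-z^2}$. This applies to $x$. It also applies to the vector that stacks $\phi\otimes W$, $\partial_t\phi\otimes W$ and $W$, because $|\alpha^{\mathrm T}(\phi\otimes W)|^2\le\|\phi\|^2\sum_k(\alpha_k^{\mathrm T}W)^2$. The latter vector has dimension $O(Np)=O(n\delta^2)$.

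In both settings $\|\mathbb P_n(GX)-c\beta_0\|=O_p(r)$ by a variance calculation, and $\|\mathbb P_n\{(\hat G-G)X\}\|=O_p(n^{-1/2})$ by the Cauchy–Schwarz inequality. Hence $\|\hat\beta-\beta_0\|=O_p(r)$. Choose $(\hat\beta,\hat Q)$ to be $\hat\Sigma^{-1/2}$ times the planar rotation taking $\beta_0$ to $\hat\Sigma^{1/2}\hat\beta$. Then $\|(\hat\beta,\hat Q)-I\|=O_p(r)$, and
$$
\hat T-T=d_0+d_1T+h_0^{\mathrm T}W,\qquad \hat W-W=b_0+b_1T+b_2W, \tag{S2}
$$
where $h_0=Q^{\mathrm T}\hat\beta$ and every coefficient has norm $O_p(r)$.

*Step 2: a weighted design bound.* Put $\Delta_i=|\hat T_i-T_i|+|\hat G_i-G_i|$ and $\omega_i=\min(1,\Delta_i)$. Then $\mathbb P_n\Delta^2=O_p(r^2)$. We claim that
$$
\|\mathbb P_n(\omega xx^{\mathrm T})\|=O_p(\delta),\qquad \mathbb P_n(\omega\Delta^2)=O_p(r^2\delta). \tag{S3}
$$
The second bound follows from the first and (S2). For fixed $p$, the first holds because $\omega_i\le O_p(r)\|x_i\|$ uniformly in $i$ and $E\|x\|^3<\infty$.

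Under (H), the indices with $\Delta_i\le\delta$ contribute $O_p(\delta)$. The number of other indices is $O_p(nr^2/\delta^2)=O_p(nr)$. The fact quoted in Step 1 and a union bound give
$$
\max_{|I|\le k}\Big\|\sum_{i\in I}x_ix_i^{\mathrm T}\Big\|=O_p\{p+k\log(en/k)\}.
$$
So the other indices contribute $O_p\{r^2+r\log(1/r)\}=O_p(\delta)$.

*Step 3: linearization.* For matrices $B_i$, vectors $y_i,z_i$ and weights $w_i\ge0$, the Cauchy–Schwarz inequality gives
$$
\|\mathbb P_n(B\otimes xx^{\mathrm T})\|\le\big\|\mathbb P_n(\|B\|xx^{\mathrm T})\big\|,\qquad
\|\mathbb P_n(wy\otimes z)\|^2\le\mathbb P_n(w\|y\|^2)\,\|\mathbb P_n(wzz^{\mathrm T})\|. \tag{S4}
$$
The differences $\hat\phi-\phi$ and $\partial_t\hat\phi-\partial_t\phi$ have norms at most a constant times $\omega$. Thus (S2)–(S4) and Step 1 yield
$$
\|\hat S-S\|+\|\hat\Gamma-\Gamma\|=O_p(\delta). \tag{S5}
$$

Next, write
$$
\hat m=m+\mathbb P_n\{\phi\otimes(\hat W-W)\}+\mathbb P_n\{(\hat\phi-\phi)\otimes W\}+\mathbb P_n\{(\hat\phi-\phi)\otimes(\hat W-W)\}.
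$$
The last term is $O_p(r^2)$ by (S4). By Taylor's theorem, $\hat\phi-\phi$ equals $\partial_t\phi\,(\hat T-T)+\partial_u\phi\,(\hat G-G)$ plus a remainder of norm at most a constant times $\omega\Delta$. By (S3) and (S4), this remainder contributes $O_p(r\delta)$.

Given all the pairs $(Y_j,T_j)$, the $W_i$ are independent with mean zero. So the rank term $\mathbb P_n\{(\hat G-G)\partial_u\phi\otimes W\}$ has second moment $O(p/n^2)$.

The averages of $\phi\otimes W$, $\partial_t\phi\otimes W$ and $T\partial_t\phi\otimes W$ have mean zero by (2), and are $O_p(r)$. Hence the terms involving $b_2$, $d_0$ and $d_1$ are $O_p(r^2)$. In the remaining terms, replacing sample averages by expectations costs $O_p(r\delta)$. With $\theta=(h_0^{\mathrm T},b_0^{\mathrm T},b_1^{\mathrm T})^{\mathrm T}$, we obtain
$$
\hat m=m+\Gamma\theta+O_p(r\delta)=m+\hat\Gamma\theta+O_p(r\delta). \tag{S6}
$$

*Step 4: the weights.* The matrix $F=M^{-1/2}\Gamma H$ has orthonormal columns, and $A=JHF^{\mathrm T}M^{-1/2}$. Put $\hat F=M^{-1/2}\hat\Gamma H$ and $\hat\Pi=M^{1/2}\hat M^{-1}M^{1/2}$. By (S5), $\|\hat F-F\|+\|\hat\Pi-I\|=O_p(\delta/\lambda)$. In particular, (3) is defined with probability tending to one.

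Let $\hat A=J(\hat\Gamma^{\mathrm T}\hat M^{-1}\hat\Gamma)^{-1}\hat\Gamma^{\mathrm T}\hat M^{-1}$. Then
$$
\hat A=JH(\hat F^{\mathrm T}\hat\Pi\hat F)^{-1}\hat F^{\mathrm T}\hat\Pi M^{-1/2},\qquad
\hat\Omega=JH(\hat F^{\mathrm T}\hat\Pi\hat F)^{-1}HJ^{\mathrm T}.
$$
This proves the claim about $\hat\Omega$. It also gives $\|\hat A\|=O_p(\lambda^{-1/2})$ and $\|\hat A-A\|=O_p(\delta\lambda^{-3/2})=o_p(1)$. Since $\hat A\hat\Gamma=J$, (S6) yields
$$
\hat A\hat m=Am+h_0+o_p(r).
$$
Finally, $E\|Am\|^2\le\operatorname{tr}(JH^2J^{\mathrm T})/n=O(r^2)$. Therefore $\tilde\beta=\hat\beta-Q\hat A\hat m+O_p(r^2)$, which gives the other two claims. ∎

### S3. *Proofs of Theorems 1 and 6*

*Proof of Theorem 1.* The vector $\alpha=A^{\mathrm T}a$ minimizes $\alpha^{\mathrm T}S\alpha+\lambda\|\alpha\|^2$ subject to $\Gamma^{\mathrm T}\alpha=J^{\mathrm T}a$. The minimum is $a^{\mathrm T}JH^2J^{\mathrm T}a$, and it is at least $a^{\mathrm T}\Omega_*a$. Every fixed feasible polynomial instrument is eventually available, and its penalty tends to zero. Lemma S2 therefore gives
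$$
JH^2J^{\mathrm T}\to\Omega_*,\qquad -A(\phi\otimes W)\to\chi\ \text{ in }L^2, \tag{S7}
$$
where the second limit uses (S1). These variables have mean zero, so $-Am=\mathbb P_n\chi+o_p(n^{-1/2})$.

Expanding $\hat\beta^{\mathrm T}\hat\Sigma\hat\beta=1$ gives $\beta_0^{\mathrm T}\hat\beta=1-\mathbb P_n(T^2-1)/2+O_p(n^{-1})$. Part (i) now follows from Lemma S3. Part (ii) is (S1) with $Z=a^{\mathrm T}\chi_1$. Part (iii) follows from Lemma S3, (S7), (S2) and the law of large numbers. ∎

*Proof of Theorem 6.* The Kronecker structure gives $A=\alpha_n^{\mathrm T}\otimes I_q$, where $\alpha_n$ solves the problem for $p=2$. Given all $(Y_i,T_i,R_i)$, the vector $Am$ has distribution $N(0,n^{-1}s_n^2I_q)$, where $s_n^2=\mathbb P_n(R\alpha_n^{\mathrm T}\phi)^2$.

By (S7) for $p=2$, $R\alpha_n^{\mathrm T}\phi$ converges in $L^2$ to a variable with second moment $\sigma_*^2$. So $s_n^2\to\sigma_*^2$ in probability. Since $q\to\infty$, Lemma S3 gives $(n/p)\|Q^{\mathrm T}\tilde\beta\|^2\to\sigma_*^2$ in probability.

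The law of the data is unchanged by orthogonal transformations of $W$, and $\tilde\beta$ is equivariant. Hence $Q^{\mathrm T}\tilde\beta$ is distributed as its norm times an independent uniform unit vector in $\mathbb R^q$. A coordinate of that vector, multiplied by $q^{1/2}$, tends to $N(0,1)$ in distribution. This proves the limit law. The last claim follows from $\|\hat\Omega-\sigma_*^2I_q\|=o_p(1)$ and $\|\hat Q-Q\|=o_p(1)$. ∎

### S4. *Proof of Theorem 2*

If $\sup_\eta E_\eta g^2<\infty$, then
$$
E_\eta g=Eg+\eta E(gs)+o(\eta). \tag{S8}
$$
To see this, take densities $k_\eta$ along any sequence $\eta\to0$ and write
$$
E_\eta g-Eg=\int g(k_\eta^{1/2}+k_0^{1/2})(k_\eta^{1/2}-k_0^{1/2}).
$$
The function $g(k_\eta^{1/2}+k_0^{1/2})$ is bounded in $L^2$ and converges weakly to $2gk_0^{1/2}$. The function $(k_\eta^{1/2}-k_0^{1/2})/\eta$ converges strongly to $sk_0^{1/2}/2$.

Applying (S8) to $P_\eta$ and $P_\eta\otimes P_\eta$ shows that $\mu$, $\Sigma$ and $E(U_n)$ change by $O(\eta)$. By Lemma S1, so does the coefficient. The variables $T_\eta$ and $W_\eta$ belonging to $P_\eta$ can therefore be written as in (S2), with coefficients of order $\eta$ and $h_0=Q^{\mathrm T}\beta_\eta$.

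Fix a polynomial instrument with $L(\psi)=(a,0,0)$, keeping the function $G(y)$ of $P$. Equation (2) under $P_\eta$ gives $E_\eta\{W_\eta^{\mathrm T}\psi(Y,T_\eta)\}=0$. Expand in the coefficients of (S2). The remainder is $O(\eta^2)$ because third moments are bounded. Using (S8), and then (2) under $P$, we get
$$
0=\eta E(sW^{\mathrm T}\psi)+a^{\mathrm T}Q^{\mathrm T}\beta_\eta+o(\eta).
$$
So $a^{\mathrm T}Q^{\mathrm T}\beta_\eta$ has derivative $-E(sW^{\mathrm T}\psi)$ at zero, for every such $\psi$. By Lemma S2 this derivative equals $E(sa^{\mathrm T}\chi)$.

The identity $\beta_\eta^{\mathrm T}\Sigma_\eta\beta_\eta=1$ and (S8) give $\beta_0^{\mathrm T}\beta_\eta=1-\eta E\{s(T^2-1)\}/2+o(\eta)$. This proves the expansion of $\beta_\eta$. The limit law follows from Theorem 1(i) and Le Cam's third lemma. ∎

### S5. *Proofs of Theorems 3 and 4*

*Proof of Theorem 3. Step 1: the efficient score.* Put $\rho=\rho_0+\ell$. Integration by parts in $t$, justified by (F), gives
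$$
E(WW^{\mathrm T}\partial_t\psi)=-E(\rho WW^{\mathrm T}\psi),\qquad E(\ell\mid T)=0,\qquad E(\rho_0W\mid T)=0. \tag{S9}
$$
For the second identity, both $E\{\rho g(T)\}$ and $E\{\rho_0g(T)\}$ equal $-Eg'(T)$ for smooth compactly supported $g$. For the third, $E\{\rho_0Wg(T)\}=-E\{Wg'(T)\}=0$.

Let $\mathcal H$ be the $L^2$ closure of $\{W^{\mathrm T}\psi:E\psi=E(T\psi)=0\}$. It lies in the closed space $\mathcal H_0$ of all square-integrable variables $W^{\mathrm T}g(Y,T)$. Let $\xi$ be the componentwise projection of $\rho W$ onto $\mathcal H$.

By (S9) and the correction argument in Lemma S2, $\mathcal K_a=\{Z\in\mathcal H:E(Z\xi)=a\}$. This set is nonempty for every $a$, so $E(\xi\xi^{\mathrm T})$ is nonsingular. Taking the element of smallest norm gives
$$
\Omega_*^{-1}=E(\xi\xi^{\mathrm T}),\qquad \chi=\Omega_*\xi .
$$

A square-integrable $s$ is orthogonal to $\mathcal H$ exactly when the functional $\psi\mapsto E(sW^{\mathrm T}\psi)$ vanishes on the common kernel of $E\psi$ and $E(T\psi)$. It is then a linear combination of those functionals. Thus
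$$
s\perp\mathcal H\iff E(sW\mid Y,T)=b_0+b_1T\ \text{ for some }b_0,b_1\in\mathbb R^q. \tag{S10}
$$

Now fix $a\in\mathbb R^p$, and set
$$
h=\Omega_*Q^{\mathrm T}a,\qquad s=h^{\mathrm T}(\xi-\rho W),\qquad s_0=-a^{\mathrm T}\beta_0(T^2-1)/2 .
$$
Then $a^{\mathrm T}\zeta=\rho h^{\mathrm T}W+s+s_0$ and $s\perp\mathcal H$. We can write $s=-\rho_0h^{\mathrm T}W+W^{\mathrm T}g(Y,T)$ for some $g$. By (S10),
$$
V(T)g(Y,T)=D(T)h+b_0+b_1T .
$$
Since $W$ lies almost surely in the range of $V(T)$, it follows that $s$ is a function of $(T,W)$ alone. It satisfies $E(s\mid T)=0$, by (S9), and $E(sW\mid T)=b_0+b_1T$.

*Step 2: a perturbation that preserves linearity exactly.* Let $s_\eta$ be $sI(|\eta s|\le1/4)$ minus its conditional mean given $T$. Let $s_{0\eta}$ be $s_0I(|\eta s_0|\le1/4)$ minus its mean. These converge in $L^2$ to $s$ and $s_0$, and $|\eta s_\eta|,|\eta s_{0\eta}|\le1/2$.

Put $e(T)=E\{sWI(|\eta s|>1/4)\mid T\}$, so that $E(s_\eta W\mid T)=b_0+b_1T-e(T)$. Since $\operatorname{pr}(|\eta s|>1/4)=o(\eta^2)$, Hölder's inequality with exponents $2,4,4$ gives $E\|e(T)\|=o(|\eta|^{1/2})$. Define
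$$
\pi(t)=|\eta|^{3/2}\|e(t)\|,\qquad w(t)=\eta(b_0+b_1t)+\eta e(t)/\pi(t),
$$
with $0/0=0$. Then $E\pi(T)=o(\eta^2)$.

Draw $T$ from its law multiplied by $1+\eta s_{0\eta}$. Given $T=t$, draw $W$ from
$$
\frac{\{1+\eta s_\eta(t,w)\}P(dw\mid t)+\pi(t)\delta_{w(t)}(dw)}{1+\pi(t)},
$$
where $\delta_{w(t)}$ is a point mass. The mean of this law is exactly $\eta(b_0+b_1t)$. The point masses contribute at most a constant times $\eta^4E\|b_0+b_1T\|^4+\eta^{-2}E\pi(T)=o(1)$ to the fourth moment of $W$.

Set $Y=f(T,\epsilon)$ with the original link and an independent error. Let $P_\eta$ be the law of $Y$ and $X=(T-\eta h^{\mathrm T}W,W^{\mathrm T})^{\mathrm T}$. Then $T=(1,\eta h^{\mathrm T})X$ and $E_\eta(X\mid T)$ is affine. Fourth moments are uniformly bounded, and the new law of $T$ is equivalent to the old one. So $P_\eta$ satisfies (1), (M), (C1) and (C2) for small $\eta$.

*Step 3: differentiability.* Removing the point masses changes $P_\eta$ by $o(\eta^2)$ in total variation, and hence by $o(\eta)$ in Hellinger distance. Let $k=p_0p_1$, and let $\mathcal U_\eta$ be the $L^2$ isometry that replaces the argument $t$ by $t+\eta h^{\mathrm T}w$. Without the point masses, the root density of $P_\eta$ is
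$$
\mathcal U_\eta\big[\{k(1+\eta s_{0\eta})(1+\eta s_\eta)\}^{1/2}\big]
=\mathcal U_\eta\big[k^{1/2}\{1+\eta(s_0+s)/2\}\big]+o(\eta)
$$
in $L^2$.

For almost every $(w,y)$, (F) implies that $k^{1/2}$ has the $L^2(dt)$ derivative $\rho k^{1/2}/2$ under translation. The squared error of the resulting difference quotient is at most $(h^{\mathrm T}w)^2\int\rho^2k\,dt$, which is integrable. Dominated convergence therefore gives $\mathcal U_\eta k^{1/2}=k^{1/2}(1+\eta\rho h^{\mathrm T}w/2)+o(\eta)$. Since $\mathcal U_\eta$ is strongly continuous, $P_\eta$ is a path with score $\rho h^{\mathrm T}W+s+s_0=a^{\mathrm T}\zeta$.

This path has Fisher information $a^{\mathrm T}B_*a>0$. By Theorem 2, $a^{\mathrm T}\beta_\eta$ has derivative $a^{\mathrm T}B_*a$ at zero. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the risk below by that of a centred normal variable whose variance is the squared derivative divided by the information. This variance is $a^{\mathrm T}B_*a$. ∎

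*Proof of Theorem 4.* The projection of $\rho h^{\mathrm T}W$ onto $\mathcal H_0$ is $W^{\mathrm T}(\ell h+V^{-1}Dh)$. By (S10), the orthogonal complement of $\mathcal H$ in $\mathcal H_0$ consists of the square-integrable variables $W^{\mathrm T}V^{-1}(b_0+b_1T)$. Hence
$$
h^{\mathrm T}\Omega_*^{-1}h=E(h^{\mathrm T}\xi)^2=\min_{b_0,b_1}E\big[W^{\mathrm T}\{\ell h+V^{-1}(Dh-b_0-b_1T)\}\big]^2 .
$$
The cross term vanishes because $E(\ell\mid T)=0$. This proves the decomposition.

For bounded $g$ with bounded continuous derivative, integration by parts gives
$$
E\{D(T)g(T)\}=-E\{WW^{\mathrm T}g'(T)\}.
$$
By dominated convergence this also holds for $g(t)=t$. Thus $ED=0$ and $E(TD)=-I_q$. Now $\mathcal I_X=0$ if and only if $D$ is affine in $T$, that is, $D=-TI_q$.

For spherical $X$, differentiate $E\{W_kg(T)\}$ under rotations of the $(T,W_j)$ plane. This gives $E\{WW^{\mathrm T}g'(T)\}=E\{Tg(T)\}I_q$, so $D=-TI_q$.

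If $V=I_q$, then $D=(p_T'/p_T)I_q$, where $p_T$ is the density of $T$. So $\mathcal I_X=E(p_T'/p_T+T)^2I_q=(i_T-1)I_q$, which is zero only for normal $T$. ∎

### S6. *Proof of Theorem 5*

Under (A), $O$ is independent of $X$ given $T$, so (2) holds with $O$ in place of $Y$. The U-statistic that defines the initial estimator has mean $E(G^cX)=E(G^cT)\Sigma\beta_0$ and error $O_p(n^{-1/2})$.

Let $G$ now be the population centred rank of $v$. Then $O$ is almost surely a function of $(G,d)$, and polynomials in $(G,d)$ are dense in $L^2$ of any finite measure on $[-1,1]\times\{0,1\}$. As $E(G^cT)\ne0$, one such polynomial has nonzero covariance with $T$. Using it in place of $u$ in Lemma S1 shows that $\Gamma$ has full column rank from some fixed $K$ onwards. Lemma S2 then holds with that degree in the correction argument and with $G^c$ in the sequence $\psi_j$.

The indicator $d$ is observed without error, so Lemma S3 and the proofs of Theorems 1, 2 and 4 are unchanged. The path in Theorem 3 leaves the law of $O$ given $T$ unchanged, and the inequality in (A) persists for small $\eta$ by continuity. ∎
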